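# Optimal decision time and regret for A/B tests with recurring units

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many adaptive tests, a user stays in the arm to which it was allocated and keeps producing outcomes. We determine how long such a test must last, up to universal constants, for every Gaussian instance, any number of arms and any small error probability. The answer contains a term with no iid counterpart: because allocations are irreversible, the test pays the exponential of a Rényi entropy of the gaps. One UCB-type algorithm, given a deadline and a regret budget but nothing about the gaps, attains the optimal time. For every feasible deadline it also attains the optimal regret, up to constants and an additive term that vanishes in the iid case and is harmless for a bounded number of arms. Thus time and regret conflict only through constants with iid rewards, while with recurring units their trade-off is unbounded.

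## Introduction

A customer exposed to one version of a website comes back to that version, and a patient in a trial is measured repeatedly under one treatment. The experimenter then has two ways of learning about an arm. Allocating more units to it costs regret, and waiting for its current units to produce more outcomes costs time.

Degenne, Nedelec, Calauzènes and Perchet [4] asked how small the decision time and the regret of a test can be at once, and introduced a model with such recurring units. They proved upper bounds, as the error probability $\delta$ goes to $0$, for UCB with an inflated exploration term. They gave no lower bound. Their confidence widths also depend only on the number of units, so their algorithm gains nothing from waiting.

We answer their question non-asymptotically. Let $\sigma_r^2$ be the variance between units and $\sigma_\varepsilon^2$ the variance within a unit. Let $H$ be the sum of the inverse squared gaps, $H_g$ the part of it coming from gaps of order $2^{-g}$, and $\mathrm{Ent}_H$ the entropy of $(H_g/H)_g$. With $K$ arms, the optimal decision time is of order

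$$
K+\sigma_r^2H\Big(\log\frac1\delta+\mathrm{Ent}_H\Big)+\sigma_\varepsilon\sqrt{H\log\frac1\delta}+\sigma_\varepsilon\sum_g\sqrt{H_g}.
$$

For $\sigma_\varepsilon=0$, this is the recently proved gap-entropy formula [1, 14]. The third term reflects that $T$ stages produce about $T^2$ outcomes. The last term is new, and cannot be explained by counting outcomes. We also bound, from both sides, the regret needed for each deadline.

### Regret vs decision time with recurring units

*Framework.* We use the model of [4, Section 2]. There are $K\ge2$ arms with means $\mu_i$. The best arm is unique, and the analysis calls it arm $1$. The gaps are $\Delta_i=\mu_1-\mu_i$.

At each stage one unit $u$ arrives and is allocated to an arm $i$ for good. At that stage and at every later stage $t$, it produces the outcome

$$\mu_i+\xi_u+\varepsilon_{u,t}.$$

The unit effects $\xi_u$ and the noises $\varepsilon_{u,t}$ are drawn independently and are centered. They are respectively $\sigma_r^2$- and $\sigma_\varepsilon^2$-subGaussian, with known proxies that are not both zero. The problem is *Gaussian* if they are Gaussian with these variances. The case $\sigma_\varepsilon=0$ is the iid bandit. The regret is $\sum_i\Delta_iN_i$, where $N_i$ is the number of units allocated to arm $i$.

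*Objective.* A test with deadline $T$ runs for at most $T$ stages, then returns an arm or takes no decision. It is *$\delta$-PAC* on a class of problems if, on each of them, it returns a suboptimal arm with probability at most $\delta$. It *meets $(T,R)$* on a problem if, with probability at least $9/10$, it returns the best arm and has regret at most $R$. We allow $R=\infty$.

Throughout, $\delta\le1/20$ and $L=\log(1/\delta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### Literature review

*Best arm identification.* With iid rewards, the optimal time as $\delta\to0$ is known exactly [5]. Chen and Li [2] conjectured its order at fixed $\delta$. After the partial results of [3], the conjecture was proved by Aronow, Kallus and Lopatto [1] and by Yao, Zhao and Zhou [14]. These works do not consider regret.

*Regret and identification.* Qin and Russo [10] found the asymptotic frontier between length and regret in the iid setting. Its low-regret end is studied in [13, 15], and a fixed-budget version in [16].

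*Outcomes arriving over time.* Delayed and progressively revealed rewards are studied in [6, 9]. The closest complexity measure to ours is that of Thananjeyan et al. [12], a sum of concave costs over elimination rounds. Their resources are released after each pull, and their upper and lower bounds differ by factors that grow with $K$. We know of no earlier matching bounds in the model of [4].

## 1 Simultaneously Optimal Decision Time and Regret

For $g\in\mathbb Z$, *group* $g$ consists of the $n_g$ arms with $2^{-g-1}<\Delta_i\le2^{-g}$. Sums over $g$ run over the $D$ nonempty groups. Let $m$ be the size of the group containing the smallest gap $\Delta_{\min}$. Define

$$
H_g=\sum_{i\in g}\Delta_i^{-2},\quad G_g=\sum_{i\in g}\Delta_i^{-1},\quad H=\sum_gH_g,\quad G=\sum_gG_g,\quad \Lambda=\sum_g\sqrt{H_g}.
$$

Let $\mathrm{Ent}_H$ and $\mathrm{Ent}_G$ be the Shannon entropies of $(H_g/H)_g$ and $(G_g/G)_g$. We recall the iid benchmark for comparison; our proofs do not use it.

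**Proposition 1 ([1, 14]).** *For iid Gaussian rewards with variance $1$ and means in $[0,1]$, the smallest expected number of samples needed to identify the best arm with probability $1-\delta$, averaged over relabelings of the instance, is of order $H(L+\mathrm{Ent}_H)$.*

Our two complexities are

$$
T^\star(\delta)=K+\sigma_r^2H(L+\mathrm{Ent}_H)+\sigma_\varepsilon\big(\sqrt{HL}+\Lambda\big),
$$

$$
R^\star(T,\delta)=\sum_i\Delta_i+\sigma_r^2G(L+\mathrm{Ent}_G)+\frac{\sigma_\varepsilon^2GL}{T}+\sigma_\varepsilon\sqrt m .
$$

We now describe the algorithm. Write $a=\sigma_r^2$, $b=\sigma_\varepsilon^2$, $A=100$ and $\gamma=\sqrt{\log(eK)}$. We round $T$ down to a multiple of $4$. Terms with a factor $a$ or $b$ are zero when that factor is zero.

Each arm $i$ gathers units into successive *cohorts* $(i,j)$ of *levels* $j=0,1,\dots$. Level $j$ has width and price

$$
\rho_j=2^{-j}\sqrt{A\Big(aL+\frac bK+\frac{AbL}T\Big)},\qquad p_j=\frac a{T\rho_j^2}+\frac a{R\rho_j}\mathbf 1\{a\le R\rho_j\}.
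$$

The size required of a cohort decreases with the number $k$ of cohorts competing at its level:

$$
x_j(k)=\frac{Aa}{\rho_j^2}\Big(L+\log_+\frac1{kp_j}\Big)+\frac{A^2bL}{T\rho_j^2}+\frac A{\rho_j}\sqrt{\frac bk}.
$$

The *current* cohort of an arm is the last one it has closed, and the level of the arm is the level of that cohort. Suppose that this cohort has level $j$ and size $n$, and was closed at stage $t_0$. At stage $t$ its *age* is $\ell=t-t_0$. Let $\hat\mu_i$ be the average of its $n\ell$ outcomes from stages $t_0,\dots,t-1$, and set

$$
s=\frac{Ab}{n\rho_j^2},\qquad \omega=\rho_j\sqrt{s/\ell}.
$$

The arm is *mature* if $\ell\ge s$. Its *index* is $\hat\mu_i+2\rho_j$ if it is mature, and $\hat\mu_i-\gamma\omega$ otherwise.

> **Algorithm 1: Cohort-UCB.** Input: $T,R,\delta$. If $T<AK$, take no decision.
>
> 1. Allocate one unit to each arm. This unit is its cohort of level $0$, closed on arrival.
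> 2. At each *main* stage $t=K+1,\dots,T/2$, allocate the unit to an arm $i$ of highest index.
>    - If $i$ is not mature, the unit joins no cohort.
>    - Otherwise it joins the cohort $(i,j)$ that follows the current one. Let $n$ be the new size of $(i,j)$, and $k$ the number of level-$j$ cohorts, open or closed, of size at least $n$. If $n\ge x_j(k)$, close $(i,j)$ and *charge* $kp_j$ to arm $i$.
> 3. Let $c$ be the arm that received most units in step 2, and allocate all remaining units to it. Average the outcomes produced in the last quarter by the units that arrived in the third quarter. Let $\theta$ be this average minus $\sqrt{6vL}$, where $v=\frac4T(a+\frac{4b}T)$.
> 4. Return $c$ if both conditions below hold. Otherwise take no decision.
>    - No arm has total charge above $5$.
>    - For every $i\ne c$, there are at least $T/4$ main stages at which $i$ was not mature or satisfied $\hat\mu_i+\rho_j<\theta$, with $j$ its level at that stage.

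**Theorem 2.** *Cohort-UCB is $\delta$-PAC on all subGaussian problems, for all $T$ and $R>0$. There is a universal constant $C$ such that it meets $(T,R)$ on every problem with*

$$
T\ge C\,T^\star(\delta)\qquad\text{and}\qquad R\ge C\Big(R^\star(T,\delta)+\sigma_\varepsilon D\sqrt{K\log(eK)}\Big).
$$

**Theorem 3.** *Suppose that a test is $\delta$-PAC on Gaussian problems and meets $(T,R)$ on every relabeling of one Gaussian problem. Then, for that problem,*

$$
T\gtrsim T^\star(\delta)\qquad\text{and}\qquad R\gtrsim R^\star(T,\delta).
$$

The test in Theorem 3 may be designed with full knowledge of the means up to their order. Cohort-UCB with $R=\infty$ therefore matches the deadline of every such test, on every instance, up to a universal factor.

The regret bounds differ by an additive term that does not depend on $\delta$ or $T$. Since $D\le2+\log_2(\Delta_{\max}/\Delta_{\min})$, this term is $\sigma_\varepsilon\sqrt K$ up to logarithms. Theorem 3 shows that $\sigma_\varepsilon\sqrt K$ is unavoidable when the gaps are equal.

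The quantity $\Lambda^2/H$ is the exponential of the Rényi entropy of order $1/2$ of $(H_g/H)_g$. In terms of the sorted gaps $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$,

$$
\sqrt H\le\Lambda\asymp\sum_k\frac1{\sqrt k\,\Delta_{(k)}}\lesssim\sqrt{H\log K}.
$$

Indeed, both middle expressions are of order $\int_0^\infty\sqrt{\#\{i\ne1:1/\Delta_i>u\}}\,du$, and the last inequality is Cauchy–Schwarz.

For example, take $\sigma_r=0$, $\sigma_\varepsilon=1$, $\delta=1/20$ and $\Delta_{(k)}=\Delta\sqrt k$ with $\Delta\le1/K$. A test must generate of order $(T^\star)^2\asymp H\log K$ outcomes. If each outcome could be assigned freely to an arm, of order $H\log\log K$ would suffice for large $K$, by Proposition 1. Irreversibility makes the overhead exponentially larger.

### 1.1 Why does each gap scale cost a square root? A proof sketch

Take $a=0$ and $b=1$. Until it has produced about $4^g$ outcomes, the best arm looks like the arms of group $g$, so it receives about as many units as they do, say $x$. Crossing this scale then takes $4^g/x$ stages and commits $n_gx$ units to group $g$. The crossing times add up over $g$, and so do the committed units. Both sums are at most $T$, and $4^g/x+n_gx\gtrsim\sqrt{H_g}$.

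The upper bound is harder. Eliminating arms scale by scale requires a union bound over scales, which puts a logarithm under each square root. Cohort-UCB eliminates nothing. If noise lowers the index of the best arm, its old units correct the error at no cost in new units. The closing rule makes the time needed for this a small fraction of the number of units already spent at that level. The best arm is thus underestimated during only a small *fraction of the stages*, although this may happen at many levels.

The decision rule accordingly counts stages and does not ask for intervals that hold at all times. Sampling with width $2\rho_j$ and deciding with width $\rho_j$ is the inflation idea of [4]; see also [7]. Giving each level an error probability proportional to its share of a budget is an idea from [3].

## 2 Special Cases and Extensions

### 2.1 The iid setting

**Corollary 4.** *For iid Gaussian rewards of variance $\sigma^2$, the pairs $(T,R)$ that a $\delta$-PAC test can meet on all relabelings form, up to universal constants, the quadrant*

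$$
T\gtrsim K+\sigma^2H(L+\mathrm{Ent}_H),\qquad R\gtrsim\sum_i\Delta_i+\sigma^2G(L+\mathrm{Ent}_G).
$$

This is Theorems 2 and 3 with $\sigma_\varepsilon=0$. Regret has its own gap entropy, and a single run attains both optima.

### 2.2 Two arms

For bounded $K$, the additive term of Theorem 2 is of order $\sigma_\varepsilon\le R^\star$, so the two theorems match.

**Corollary 5.** *For two Gaussian arms with gap $\Delta$, the pairs that can be met are, up to universal constants, those with*

$$
T\gtrsim1+\frac{\sigma_r^2L}{\Delta^2}+\frac{\sigma_\varepsilon\sqrt L}\Delta,\qquad R\gtrsim\Delta+\sigma_\varepsilon+\Big(\sigma_r^2+\frac{\sigma_\varepsilon^2}T\Big)\frac L\Delta .
$$

Take $\sigma_r=0$ and $\Delta\le\sigma_\varepsilon$. The fastest test has regret of order $\sigma_\varepsilon\sqrt L$. A test that is $\sqrt L$ times slower has regret of order $\sigma_\varepsilon$, whatever $\delta$ is. Between them, the frontier is the hyperbola $RT\asymp\sigma_\varepsilon^2L/\Delta$.

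### 2.3 Tests without a deadline

**Corollary 6.** *Consider $\delta$-PAC tests that almost surely return an arm.*

1. *On each Gaussian problem, their smallest expected decision time, averaged over relabelings, is of order $T^\star(\delta)$.*
2. *One such test, given only $K,\delta,\sigma_r,\sigma_\varepsilon$, has expected decision time $\lesssim T^\star\big(\delta/\log(eT^\star(\delta))\big)$ on every subGaussian problem.*

Some iterated logarithm is unavoidable in the second statement [2]. In the iid case, [1, 14] obtain a smaller one.

**Practical remark.** The algorithm UCB-MM of [4] gives an arm with $n$ units a width of at least $\sigma_\varepsilon\sqrt L/n$, however long they have been observed. Bringing each width below the corresponding gap takes at least $\sigma_\varepsilon G\sqrt L$ stages. For small equal gaps and $\sigma_r=0$, this is of order $\sqrt K\,T^\star$. The age of the units is thus worth using. Our constants, however, are not tuned for practice.

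## 3 Conclusion

We have determined the optimal decision time with recurring units on every Gaussian instance. We have also determined the whole frontier between time and regret for iid rewards, and for recurring units with a bounded number of arms. All these results hold up to constant factors.

Two questions remain open. With many arms, the part of the regret that depends on neither $\delta$ nor $T$ is determined only up to the additive term of Theorem 2. Also, our tests err with probability at most $\delta$ but meet their budgets with probability $9/10$; we do not treat budgets that must be met with probability $1-\delta$.

## Appendix A. Concentration Inequalities for Cohorts

We assume $T\ge AK$ in Appendices A and B. For a closed cohort of arm $i$ at age $\ell$, write

$$\hat\mu_i=\mu_i+\bar\xi+\zeta_\ell,$$

where $\bar\xi$ averages its $n$ unit effects and $\zeta_\ell$ averages its $n\ell$ noises. We extend the noise sequences to all ages. If $a=0$, then $\bar\xi=0$. If $b=0$, then $\zeta_\ell=0$ and every arm is always mature. The corresponding estimates below are then trivial.

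**Lemma 7.** *Condition on everything the algorithm has read when a cohort of size $n$ is closed. For $x,u>0$,*

$$
\mathbb P(\bar\xi\ge x)\le e^{-nx^2/(2a)},\qquad \mathbb P(\exists\ell\ge u:\ \zeta_\ell\ge x)\le e^{-nux^2/(2b)},
$$

*and likewise for lower deviations. For fixed $\ell$, $\bar\xi+\zeta_\ell$ is $(\frac an+\frac b{n\ell})$-subGaussian.*

*Proof.* No outcome of a cohort is read before it is closed. Its effects and noises are therefore still independent and subGaussian under the conditioning. This gives the first and last claims. For the second, apply Ville's inequality to the supermartingale $\exp\big(n\ell(x\zeta_\ell-x^2/2)/b\big)$. ∎

Let $U_j$ be the final number of units in cohorts of level $j$. For $j\ge1$ and real $M\ge0$, define

$$
\psi_j(M)=M+\Big(a+\frac bT\Big)\frac{LM}{\rho_j^2}+\frac{aM}{\rho_j^2}\log\Big(e+\frac1{Mp_j}\Big)+\frac{\sqrt{bM}}{\rho_j}.
$$

This function is concave and increasing, with $\psi_j(0)=0$.

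**Lemma 8.**

1. *Every closed cohort satisfies $n\ge AaL/\rho_j^2$, $s\le T/(AL)$ and $s\le\sqrt{AbK}/\rho_j$.*
2. *The values of $s$ over the closed cohorts of one arm sum to at most $2T/A$.*
3. *Any $M$ cohorts of level $j\ge1$ contain $\lesssim\psi_j(M)$ units in total.*

*Proof.* At level $0$ we have $n=1$ and $s=Ab/\rho_0^2\le K$, so the first claim follows from the definition of $\rho_0$. At level $j\ge1$, its three inequalities follow from the three terms of $x_j(k)\le n$.

The third term gives more precisely $s\le\sqrt{bk}/\rho_j\le kn/A\le U_j/A$. The sum in the second claim is thus at most $K+T/A$.

For the third claim, suppose that $k$ cohorts of level $j$ grow beyond size $n=\lceil x_j(k)\rceil$. When the last of them reached size $n$, at least $k$ cohorts had size at least $n$. Since $x_j$ is nonincreasing, it was closed then, a contradiction. Hence $M$ cohorts contain at most $\sum_{k\le M}\lceil x_j(k)\rceil$ units. Conclude with $\sum_{k\le M}k^{-1/2}\le2\sqrt M$ and $\sum_{k\le M}\log(M/k)\le M$. ∎

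Call a cohort $(1,j)$ *accurate* if $|\bar\xi|\le\rho_j/2$. Call a main stage *blocked* if the current cohort $(1,j)$ has $\ell<s$ or $|\zeta_\ell|>\rho_j/2$. At an unblocked stage with an accurate cohort,

$$
\text{arm 1 is mature and }|\hat\mu_1-\mu_1|\le\rho_j. \tag{1}
$$

**Lemma 9.** *With probability at least $1-4\delta^3$, the following three statements hold.*

1. *A cohort of arm $1$ is accurate if the total charge of arm $1$ is at most $5$ just after it is closed.*
2. *At most $0.07\,T$ stages are blocked.*
3. *$\mu_c-2\sqrt{6vL}\le\theta\le\mu_c$.*

*Proof.* By Lemma 7, a cohort of level $j\ge1$ is inaccurate with conditional probability at most

$$
2\exp\Big(-\frac A8\Big(L+\log_+\frac1{kp_j}\Big)\Big)\le2\delta^{12}kp_j .
$$

At level $0$ the bound is $2\delta^{12}$. Charges are known at closing, so the first statement fails with probability at most $12\delta^{12}$.

For the second, fix a cohort $(1,j)$ and let $B$ be the number of integers $\ell\ge1$ with $\ell<s$ or $|\zeta_\ell|>\rho_j/2$. If $B\ge zs$ with $z\ge1$, then $|\zeta_\ell|>\rho_j/2$ for some $\ell\ge zs$. Conditionally on the past at closing, this has probability at most $2e^{-Az/8}\le2e^{-3z}$. Hence $\mathbb Ee^{B/s}\le e+e^{-2}\le e^2$, and Jensen's inequality gives

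$$
\mathbb EB\le2s,\qquad \mathbb Ee^{\lambda B}\le e^{2\lambda s}\quad\text{for }0\le\lambda\le1/s. \tag{2}
$$

By Lemma 8, $\lambda=AL/T$ is admissible for every cohort. Let $B_j$ count the blocked stages at which $(1,j)$ is current, and let $s_j$ be its value of $s$. Both are zero if it is never closed. Then $B_j\le B$, and $B_j$ is determined when the next cohort is closed.

The bound (2) remains valid if we also condition on the effects and noises of the earlier cohorts of arm $1$. Successive conditioning therefore gives $\mathbb E\exp\big(\lambda\sum_j(B_j-2s_j)\big)\le1$. With probability at least $1-\delta^3$,

$$
\sum_jB_j\le2\sum_js_j+\frac{3T}A\le\frac{7T}A .
$$

Finally, the average in step 3 uses fresh units and is $v$-subGaussian around $\mu_c$. The third statement fails with probability at most $2\delta^3$. ∎

## Appendix B. Cohort-UCB: Proof of Theorem 2

**The test is $\delta$-PAC.** Work on the event of Lemma 9 and suppose that an arm $c$ is returned. All charges are at most $5$, so all closed cohorts of arm $1$ are accurate. By (1), at every unblocked stage arm $1$ is mature and $\hat\mu_1+\rho_j\ge\mu_1\ge\theta$. Arm $1$ thus satisfies the condition of step 4 at no more than $0.07\,T$ stages. This forces $c=1$, and $4\delta^3\le\delta$.

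From now on, $T$ and $R$ satisfy the assumptions of the theorem. We write $o(1)$ for quantities that tend to $0$ as $C\to\infty$, uniformly in everything else. If $R=\infty$, statements about regret are to be ignored. The assumptions give

$$
(a+b/T)LH=o(1)\,T,\qquad (a+b/T)LG=o(1)\,R. \tag{3}
$$

Let $\rho^\star=1/(10\sqrt H)$, so that $\rho^\star\le\Delta_{\min}/10$. Let $J$ and $J'$ be the first levels with $\rho_j\le\rho^\star$ and $\rho_j\le\rho^\star/8$, respectively. For $1\le j\le J'$ we have $a/\rho_j\le160\,a\sqrt H\le160\,aG\le R$. The indicator in $p_j$ therefore equals $1$ at these levels.

**Overestimated cohorts.** For $i\ne1$, call $(i,j)$ *high* if $\hat\mu_i>\mu_i+\Delta_i/4$ at some main stage where it is current and mature. Apply Lemma 7 with $x=\Delta_i/8$ and $u=s$. With Lemma 8, this gives

$$
\mathbb P\big((i,j)\text{ is high}\big)\le2\exp\big(-\Delta_i^2/(2\rho_j^2)\big). \tag{4}
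$$

Since $H\Delta_i^2\ge1$, the probability that some cohort of level at least $J$ is high is at most

$$
\sum_{i\ne1}4e^{-50H\Delta_i^2}\le4e^{-49}\sum_{i\ne1}\frac1{H\Delta_i^2}=4e^{-49}. \tag{5}
$$

We next bound three counts, which together will cover all main-stage allocations to suboptimal arms.

**First count: justified cohorts.** For $i\ne1$ and $1\le j\le J$, call $(i,j)$ *justified* if $\rho_{j-1}\ge\Delta_i/8$ or $(i,j-1)$ is high. Let $V_g$ be the number of units in justified cohorts of group $g$.

Fix $g$ and put $z_j=2^{-g}/\rho_j$. By (4), the expected number of justified level-$j$ cohorts in group $g$ is at most $\bar M_j=C_0n_g\min(1,z_j^{-4})$, with $C_0$ universal. Lemma 8 and Jensen's inequality give $\mathbb EV_g\lesssim\sum_{j=1}^J\psi_j(\bar M_j)$. With $\pi_g=aH_g/T+aG_g/R$, we have

$$
\frac{\bar M_j}{\rho_j^2}\lesssim H_g\min(z_j^2,z_j^{-2}),\qquad \bar M_jp_j\gtrsim\pi_g\min(z_j^2,z_j^{-3}).
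$$

The $z_j$ double at each level, and at most $2^g\rho_0$ levels $j\ge1$ have $z_j\le1$. Summing over $j$,

$$
\mathbb EV_g\lesssim n_g+\rho_0G_g+\Big(a+\frac bT\Big)LH_g+aH_g\log\Big(e+\frac1{\pi_g}\Big)+\sqrt{bH_g}. \tag{6}
$$

To sum (6) over $g$, we use

$$
\rho_0G\le\rho_0\sqrt{KH}\lesssim\sqrt{K(a+b/T)LH}+\sqrt{bH},
$$

$$
\sum_gaH_g\log\Big(e+\frac1{\pi_g}\Big)\le aH\Big(\mathrm{Ent}_H+\log\Big(e+\frac T{aH}\Big)\Big).
$$

As $x\log(e+1/x)\to0$ when $x\to0$, these bounds and (3) give $\sum_g\mathbb EV_g=o(1)\,T$.

Multiplying (6) by $2^{-g}$ before summing gives instead

$$
\sum_g2^{-g}\mathbb EV_g\lesssim\sum_i\Delta_i+K\rho_0+\Big(a+\frac bT\Big)LG+aG\Big(\mathrm{Ent}_G+\log\Big(e+\frac R{aG}\Big)\Big)+\sqrt{bDK}.
$$

Since $(K-1)^2\le G\sum_i\Delta_i$, we have $K\rho_0\lesssim\sqrt{bK}+\sqrt{(a+b/T)LG\sum_i\Delta_i}$. Hence $\sum_g2^{-g}\mathbb EV_g=o(1)\,R$.

Similarly, the number of units in the cohorts of arm $1$ of levels $1,\dots,J'$ is always at most a constant times

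$$
\sum_{j=1}^{J'}\psi_j(1)\lesssim1+\rho_0G+\Big(a+\frac bT\Big)LH+aH\log\Big(e+\frac T{aH}\Big)+\sqrt{bH}=o(1)\,T. \tag{7}
$$

**Second count: arms that are not mature.** For $i\ne1$, let $W_i$ count the main stages at which $i$ is not mature and has index at least $\mu_i+\Delta_i/2$.

At an age $\ell<s$ we have $\omega>\rho_j$, so $\hat\mu_i-\mu_i$ is $(2\omega^2/A)$-subGaussian. Therefore

$$
\mathbb P\Big(\hat\mu_i-\mu_i\ge\gamma\omega+\frac{\Delta_i}2\Big)\le\exp\Big(-\frac{A\gamma^2}4-\frac{A\Delta_i^2}{16\omega^2}\Big)\le K^{-2}\exp\Big(-\frac{\Delta_i^2\ell}{\rho_j^2s}\Big).
$$

The sum over $1\le\ell<s$ is at most $K^{-2}s\min(1,\rho_j^2/\Delta_i^2)$. Using $s\le\sqrt{AbK}/\rho_j$ and summing over $j$, we get $\mathbb EW_i\lesssim\sqrt b/(K\Delta_i)$. Thus $\sum_i\mathbb EW_i=o(1)\,T$ and $\sum_i\Delta_i\mathbb EW_i=o(1)\,R$.

**Third count: blocked stages.** Let $Q_g$ count the blocked stages at which the current cohort of arm $1$ satisfies $|\zeta_\ell|+2\gamma\omega>2^{-g}/4$.

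By (2), one cohort contributes at most $2s$ in conditional expectation. Moreover, a counted age satisfies $2\gamma\omega>2^{-g}/8$ or $|\zeta_\ell|>2^{-g}/8$. The first inequality holds for at most $256\gamma^2s\rho_j^24^g$ ages. By Lemma 7, the expected number of ages satisfying the second is at most $256\,b\,4^g/n\lesssim s\rho_j^24^g$. Hence

$$
\mathbb EQ_g\lesssim\sum_{j\ge0}\frac{\sqrt{bK}}{\rho_j}\min\big(1,\gamma^2\rho_j^24^g\big)\lesssim\gamma2^g\sqrt{bK}.
$$

It follows that $\sum_g2^{-g}\mathbb EQ_g\lesssim\gamma D\sqrt{bK}=o(1)\,R$.

**The good event.** Take $C$ large. By Lemma 9, (5) and Markov's inequality, with probability at least $9/10$ the event of Lemma 9 holds, no cohort of level at least $J$ is high, and

$$
\sum_gV_g+\sum_{i\ne1}W_i\le\frac T{100},\qquad \sum_{i\ne1}\Delta_i(1+W_i)+\sum_g2^{-g}(V_g+Q_g)\le R. \tag{8}
$$

The rest of the proof takes place on this event.

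**Bound on the regret.** We show by induction that all closed cohorts of arm $1$ are accurate. The cohort of level $0$ carries no charge, so it is accurate. Suppose that those closed before a main stage $t$ are accurate. Consider a unit allocated at a main stage $t'\le t$ to an arm $i$ of group $g$. There are three cases.

- *Arm $i$ is mature, at level $j-1$, with index at least $\mu_i+\Delta_i/2$.* Then $\rho_{j-1}\ge\Delta_i/8$ or $(i,j-1)$ is high. Both are impossible if $j-1\ge J$. So $(i,j)$ is justified, and the unit is counted in $V_g$.
- *Arm $i$ is not mature and has index at least $\mu_i+\Delta_i/2$.* The stage is counted in $W_i$.
- *Arm $i$ has index below $\mu_i+\Delta_i/2$.* Then arm $1$ has index below $\mu_1-\Delta_i/2<\mu_1-2^{-g}/4$, so the stage is blocked by (1). By accuracy, the index of arm $1$ is at least $\mu_1-|\zeta_\ell|-2\gamma\omega$, whether or not it is mature. So the stage is counted in $Q_g$.

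By (8), the regret up to stage $t$ is at most $R$.

We deduce that every arm has total charge at most $5$ after stage $t$. Let $k_j$ be the value of $k$ when that arm closed its cohort of level $j$. At that moment, $k_j$ cohorts of level $j$ had at least $a/\rho_j^2$ units each. The first terms of the prices thus contribute at most $\sum_jU_j/T\le1$.

For the second terms, we bound $\sum_jk_ja/\rho_j$ over the levels with $a/\rho_j\le R$, by splitting the cohorts counted in $k_j$ into three kinds.

- Cohorts of arm $1$ contribute at most $2R$, as a geometric sum.
- Cohorts $(i,j)$ with $i\ne1$ and $\rho_j\ge\Delta_i$ contribute at most $2aG\le R$.
- Any other cohort $(i,j)$ contributes $a/\rho_j\le\Delta_i\,a/\rho_j^2$, which is at most the regret of its units. These contribute at most $R$ in total.

The charge is therefore at most $1+4=5$. By Lemma 9, a cohort of arm $1$ closed at stage $t$ is accurate, which completes the induction. At the end of step 2, the regret is at most $R$ and the first condition of step 4 holds.

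**A decision is taken.** Call a main stage *good* if it is unblocked, its unit goes to arm $1$, and arm $1$ has level at least $J'$.

There are at least $0.49\,T$ main stages, of which at most $0.07\,T$ are blocked. By the three cases and (8), at most $0.01\,T$ unblocked stages serve a suboptimal arm. By (7), at most $0.01\,T$ unblocked stages serve arm $1$ while its level is below $J'$. So at least $0.4\,T$ stages are good. Hence $c=1$, and step 3 adds no regret.

By (3), $vLH=o(1)$, so $\theta\ge\mu_1-\rho^\star/2$. At a good stage, (1) shows that the highest index is at most $\mu_1+3\rho^\star/8$. Let $i\ne1$ be mature at such a stage, with level $j$.

- If $j<J$, then $\rho_j>\rho^\star$, and $\hat\mu_i+\rho_j\le\mu_1+3\rho^\star/8-\rho_j<\theta$.
- If $j\ge J$, then $(i,j)$ is not high, and $\hat\mu_i+\rho_j\le\mu_1-3\Delta_i/4+\rho^\star<\theta$.

The second condition of step 4 holds, and arm $1$ is returned. ∎

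## Appendix C. Lower Bounds: Proof of Theorem 3

Permuting the labels uniformly at random before running the test preserves the assumptions. We may thus assume that the test is equivariant under relabeling. Let $S$ be the event that it returns arm $1$ with regret at most $R$, so that $\mathbb P(S)\ge0.9$. Let $N_i(t)$ be the number of units in arm $i$ at stage $t$.

Put $f(0)=0$ and $f(\ell)=1/(a+b/\ell)$ for $\ell\ge1$. Define

$$
Y_i(t)=\sum_{u\text{ in arm }i}f(\text{number of outcomes of }u\text{ up to stage }t).
$$

These processes are frozen when the test stops, and we write $Y_i=Y_i(T)$. The value $Y_i(t)$ is known before the outcomes of stage $t$ are seen. Also,

$$
N_i\ge(a+b/T)\,Y_i,\qquad Y_i(t)-Y_i(t-1)\le N_i(t)/b\quad\text{if }b>0. \tag{9}
$$

Shift the mean of a unit by $d$. The Kullback–Leibler divergence of its first $\ell$ outcomes is $d^2f(\ell)/2$. By Gaussianity, the conditional divergence of the $\ell$-th outcome given the earlier ones is deterministic, so it equals $d^2(f(\ell)-f(\ell-1))/2$.

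Let $\mathcal F_t$ be generated by the randomness of the test and the outcomes up to stage $t$. As in [8], the chain rule gives, for every mean vector $\lambda$ and stopping time $\nu\le T$,

$$
\mathrm{KL}\big(\mathbb P_\mu|_{\mathcal F_\nu},\mathbb P_\lambda|_{\mathcal F_\nu}\big)=\frac12\sum_i(\mu_i-\lambda_i)^2\,\mathbb E_\mu Y_i(\nu). \tag{10}
$$

The next lemma is a swapping argument in the spirit of [11].

**Lemma 10.** *Let $i\ne1$ and $0<h\le10^{-4}/\Delta_i^2$. Let $\nu_1$ and $\nu_i$ be the first stages at which $Y_1(\cdot)$ and $Y_i(\cdot)$ exceed $h$. Set $E_1=\{\nu_1\le\nu_i,\ \nu_1<\infty\}$ and $E_i=\{\nu_i\le\nu_1,\ \nu_i<\infty\}$. Then $\mathbb P(E_1)\ge0.39$, $\mathbb P(E_i)\ge0.39$, and for all $x$,*

$$
\mathbb P\big(E_1,\ N_1(\nu_1)\ge x\big)\le\mathbb P(N_i\ge x)+0.01 .
$$

*Proof.* Let $\lambda$ be $\mu$ with arms $1$ and $i$ swapped. Since $Y$ is predictable, $\nu=\min(\nu_1-1,\nu_i-1,T)$ is a stopping time. The divergence (10) is at most $h\Delta_i^2\le10^{-4}$. By Pinsker's inequality, the two laws differ by at most $0.01$ on every event of $\mathcal F_\nu$.

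The event $\{E_1,\ N_1(\nu_1)\ge x\}$ belongs to $\mathcal F_\nu$. By equivariance, its probability under $\lambda$ is $\mathbb P_\mu(E_i,\ N_i(\nu_i)\ge x)$. This proves the last claim. With $x=0$, it also gives $|\mathbb P(E_1)-\mathbb P(E_i)|\le0.01$.

The event that $\nu_1=\nu_i=\infty$ and arm $1$ is returned belongs to $\mathcal F_\nu$ as well. It is an error under $\lambda$, so its probability under $\mu$ is at most $\delta+0.01$. Hence $\mathbb P(E_1\cup E_i)\ge0.79$, and the first two claims follow. ∎

**Every arm receives a unit.** Apply Lemma 10 with $h=10^{-4}/\Delta_i^2$. It gives

$$
\mathbb P\big(S,\ Y_i>10^{-4}/\Delta_i^2\big)\ge0.29. \tag{11}
$$

In particular $\mathbb E[N_i\mathbf 1_S]\ge0.29$. Thus $T\gtrsim K$ and $R\gtrsim\sum_i\Delta_i$.

**The term $\Lambda$.** Assume $b>0$. For every $g\in\mathbb Z$, let $h_g=10^{-4}4^g$, and let $t_g$ be the first stage at which $Y_1(\cdot)$ exceeds $h_g$. Put $d_g=t_g-t_{g-1}+1$ if $t_g<\infty$, and $d_g=0$ otherwise. Summing over the nonempty groups, $\sum_gd_g\le T+K$.

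If $t_g<\infty$, then $Y_1(\cdot)$ grows by more than $3h_g/4$ during the stages $t_{g-1},\dots,t_g$. By (9), $d_gN_1(t_g)\ge3bh_g/4$.

Fix a nonempty group $g$ and let $x=\sqrt{bh_g/n_g}$. For each arm $i$ of this group, Lemma 10 with $h=h_g$ gives

$$
0.39\le\mathbb P\Big(d_g\ge\frac{3bh_g}{4x}\Big)+\mathbb P(N_i\ge x)+0.01 .
$$

Averaging over $i$ and applying Markov's inequality,

$$
0.38\sqrt{bh_gn_g}\le\frac43\,\mathbb Ed_g+\sum_{i\in g}\mathbb EN_i .
$$

Now sum over $g$. Since $h_gn_g\asymp H_g$, we obtain $\sqrt b\,\Lambda\lesssim T+K\lesssim T$.

**The term $\sqrt m$.** Assume $b>0$ and $R<\infty$. Some arm $i$ in the group of $\Delta_{\min}$ has $\mathbb E[N_i\mathbf 1_S]\le R/(m\Delta_{\min})$. For $x=10R/(m\Delta_{\min})$, this gives $\mathbb P(N_i\ge x)\le0.2$.

Apply Lemma 10 with $h=10^{-4}/(4\Delta_{\min}^2)$. The event $S\cap E_1\cap\{N_1(\nu_1)<x\}$ has probability at least $0.39-0.21-0.1>0$. On it, at most $R/\Delta_{\min}$ units go to suboptimal arms, so $\nu_1\le x+R/\Delta_{\min}\le11R/\Delta_{\min}$. By (9),

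$$
h<\frac{x\nu_1}b\le\frac{110R^2}{bm\Delta_{\min}^2},
$$

and hence $R\gtrsim\sqrt{bm}$.

**The confidence and entropy terms.** The change of two means used here is due to [1, 14]. We apply it to the processes $Y_i$, restricted to $S$. Let

$$
q_i=\Delta_i^2\,\mathbb E[Y_i\mathbf 1_S].
$$

By (11), $q_i\gtrsim1$. In each nonempty group, choose a representative that minimizes $q_i$. Fix $q>0$, let $\mathcal I$ be the set of representatives with $q_i\le q$, and assume that it is nonempty. Let $d\in\mathcal I$ have the largest gap.

For $i\in\mathcal I$, define the window $I_i=(10^{-4}/\Delta_i^2,\ 25q/\Delta_i^2]$ and the event

$$
F_i=\{\text{arm 1 is returned},\ Y_i\in I_i,\ Y_d\le25q/\Delta_d^2\}.
$$

By (11) and Markov's inequality, $\mathbb P_\mu(F_i)\ge0.29-0.08\ge1/5$.

Obtain $\lambda^i$ from $\mu$ by giving arm $i$ the mean $\mu_1+\Delta_{\min}$ and, if $d\ne i$, giving arm $d$ the mean $\mu_i$. The two shifts are at most $2\Delta_i$ and $\Delta_d$. Let $\nu$ be the last $t\in\{0,\dots,T\}$ with $Y_i(t)\le25q/\Delta_i^2$ and $Y_d(t)\le25q/\Delta_d^2$. By predictability, $\nu$ is a stopping time. Moreover $F_i\in\mathcal F_\nu$, and the divergence (10) is at most $62.5\,q$. Data processing and the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ give

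$$
\mathbb P_{\lambda^i}(F_i)\ge e^{-313q}/32 .
$$

Every $\lambda^i$ is a relabeling of the same problem, namely $\mu$ with $\mu_d$ replaced by $\mu_1+\Delta_{\min}$. By equivariance, for each $i\in\mathcal I$, that problem gives probability at least $e^{-313q}/32$ to the event that the answer is wrong and the final $Y$ of the best arm lies in $I_i$.

The representatives lie in distinct groups, so a point belongs to at most $2+\max(0,\log_2(500\sqrt q))\lesssim e^q$ windows. The error probability is at most $\delta$, and therefore

$$
|\mathcal I|\lesssim\delta e^{314q}.
$$

Sort the representatives so that $q_{(1)}\le q_{(2)}\le\cdots$. The last bound at $q=q_{(k)}$, together with $q_{(k)}\gtrsim1$, gives $q_{(k)}\gtrsim L+\log k$.

For any probability vector $(w_k)$, Gibbs' inequality against the weights $6/(\pi^2k^2)$ gives $\mathrm{Ent}(w)\le2\sum_kw_k\log k+\log(\pi^2/6)$. Hence $\sum_kw_kq_{(k)}\gtrsim L+\mathrm{Ent}(w)$. We apply this to the weights $H_g/H$ and $G_g/G$, and use (9):

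$$
T\ge\Big(a+\frac bT\Big)\sum_{i\ne1}\frac{q_i}{\Delta_i^2}\gtrsim\Big(a+\frac bT\Big)H(L+\mathrm{Ent}_H),
$$

$$
R\ge\Big(a+\frac bT\Big)\sum_{i\ne1}\frac{q_i}{\Delta_i}\gtrsim\Big(a+\frac bT\Big)G(L+\mathrm{Ent}_G).
$$

The first line also yields $T\gtrsim\sqrt{bHL}$. All the terms of $T^\star$ and $R^\star$ have now been obtained. ∎

## Appendix D. Tests Without a Deadline: Proof of Corollary 6

**Lower bound.** Symmetrize the test, and let $\bar T$ be its expected decision time, which we may assume finite. Stop it without a decision at stage $\lceil20\bar T\rceil$. The resulting test is $\delta$-PAC and returns the best arm with probability at least $1-\delta-1/20\ge9/10$. Theorem 3 gives $\bar T\gtrsim T^\star(\delta)$.

**Upper bounds.** Run Cohort-UCB repeatedly on fresh units until it decides. Run $k\ge0$ uses $R=\infty$, deadline $T_k=2^kT_0$ and error probability $\delta_k=\delta/(2(k+1)^2)$. The total error probability is at most $\delta$.

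Suppose that $T_k\ge CT^\star(\delta_k)$ for all $k\ge k_0$. Each of these runs decides with conditional probability at least $9/10$. The expected total time is then $\lesssim T_{k_0}\sum_{k\ge0}(2/10)^k\lesssim T_{k_0}$.

Multiplying $L$ by $u\ge1$ multiplies $T^\star$ by at most $u$. Hence such a $k_0$ exists on every problem, and the test almost surely returns an arm.

For the first statement, choose $T_0=4\lceil T^\star(\delta)\rceil$ for the problem under consideration. Then $T^\star(\delta_k)\lesssim(k+1)T_0$, so $k_0$ can be taken universal.

For the second, choose $T_0=4$. Let $\delta'=\delta/\log(eT^\star(\delta))$, $L'=\log(1/\delta')$ and $T'=T^\star(\delta')$. Since $T'\le T^\star(\delta)\big(1+\log\log(eT^\star(\delta))\big)$, we have $\log\log(eT')\lesssim L'$. If $T_k=uT'$ with $u\ge1$, then $\log(1/\delta_k)\lesssim L'(1+\log u)$, so $T^\star(\delta_k)\lesssim T'(1+\log u)$. This is at most $T_k/C$ once $u$ exceeds a universal constant. We can therefore take $T_{k_0}\lesssim T'$. ∎
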